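# Convergence of Probability-one Homotopies to the Global Optimum in Multivariable Model Order Reduction

Claude

*Autonomous unpublished manuscript*

A complex probability-one homotopy is shown to reach a globally $H^2$ optimal reduced model of every stable minimal system, using polynomially many zero curves for each fixed reduced order.

**Key Words**—Global optimum; $H^2$ model reduction; multivariable systems; optimal projection equations; probability-one homotopy.

**Abstract**—Consider the $H^2$ optimal reduction to order $r$ of a stable minimal system of order $n>r$, and let $p$ be the smaller of its numbers of inputs and outputs. This paper constructs a two-stage complex homotopy whose endpoints, with probability one, include a real, stable, minimal, globally optimal model. The system need not be generic, and the optimum need not be isolated. For fixed $r$, each stage has $O(n^rp^{r^2})$ zero curves. For $p\le n$ this order is the best possible for a method that reaches all isolated stationary models, because some systems have that order of real stable ones. For one input and several outputs, the exact number of curves in the second stage is found.

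## 1. INTRODUCTION

The first order conditions for $H^2$ model reduction, known as the optimal projection equations (Hyland and Bernstein, 1985), can have many solutions. Iterative methods such as that of (Gugercin *et al.*, 2008) seek one solution and do not guarantee that it is globally optimal.

A convergence theory for homotopy methods was developed by Wang, Bernstein, and Watson (Wang *et al.*). They proved transversality for several homotopy maps, showed that the zero sets can be unbounded, and gave a convergence theorem in complex projective space (their Theorem 5.4). That theorem assumes that a suitable start system can be chosen, and the alternative start system they offer has $4^{2nr+r^2}$ solutions. Moreover, it covers only geometrically isolated solutions, and for $r\ge2$ their equations have no finite isolated solution (Remark 4.1.1 below).

The closest later results concern systems with one input and one output. Their stationary models can be enumerated by eigenvalue methods ((Hanzon *et al.*, 2007), (Lagauw *et al.*, 2023)) or by homotopy (Plestenjak and Vermeersch, 2026). With the notation

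$$\mu_\kappa(n,r)=\sum_{j=0}^r\binom{n-r-1+j}{j}\kappa^j, \tag{1.1}$$

a generic scalar system has exactly $\mu_2(n,r)$ complex critical points (Lagauw *et al.*, 2026).

The present paper treats $m$ inputs and $l$ outputs, where by duality $m\le l$. It has three main results.

1. For every stable minimal system, a complex homotopy reaches, with probability one, every strict local minimizer and a point in every connected component of the set of global minimizers (Theorem 5.1).
2. The number of zero curves, both for this homotopy and for computing its starting points, is at most $[6(r+2)n]^r(12+6m/r)^{r^2}$ (Theorem 5.2). If $m\le n$, some systems have at least $(n/(12r))^r(m/(4r^4))^{r^2}$ isolated real stable stationary models (Theorem 6.2). Thus both exponents are sharp for fixed $r$.
3. If $m=1<l$, the homotopy has exactly $\mu_3(n,r)$ zero curves (Theorem 6.3).

The method is an instance of coefficient-parameter continuation (Morgan and Sommese, 1989). The idea of reaching real points of a nonisolated solution set as limits under a real perturbation is found in (Hauenstein, 2013). The upper bound uses the principle that quadratic problems coupled by few multipliers have polynomial complexity ((Barvinok, 1993), (Grigoriev and Pasechnik, 2005)). The use of an incidence variety and of Chern classes follows the scalar theory of (Lagauw *et al.*, 2026).

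Section 2 states the problem, and Section 3 collects results on polynomial systems. Transversality is proved in Section 4 and convergence in Section 5. Section 6 gives the lower bound and the exact count, and conclusions are drawn in Section 7.

## 2. THE $H^2$ MODEL ORDER REDUCTION PROBLEM

Let $\theta=(A,B,C)$ be a real, asymptotically stable, minimal system of order $n$ with transfer function $H$. The noise intensity and output weight are absorbed into $B\in\mathbf R^{n\times m}$ and $C\in\mathbf R^{l\times n}$. After transposing $H$ if necessary, $m\le l$.

Fix $1\le r<n$. Let $\mathcal S$ be the set of real, asymptotically stable, minimal triples $(F,G,K)$ of order $r$. Let $\mathcal M$ be the set of their transfer functions $\hat H=K(sI-F)^{-1}G$, with the $H^2$ topology. The problem is to minimize $J=\|E\|^2$ over $\mathcal M$, where $E=H-\hat H$.

The data will also range over the space $\Theta$ of all complex triples of the same size. Transposes are never conjugated. A matrix $F$ is *nonresonant* if $F$ and $-F$ have no common eigenvalue. Stable matrices are nonresonant.

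The optimal projection equations for symmetric $n\times n$ matrices $\hat Q,\hat P$ are

$$\hat P(A\hat Q+\hat QA^T+BB^T)=0,\qquad (A^T\hat P+\hat PA+C^TC)\hat Q=0, \tag{2.1}$$

$$\operatorname{rank}\hat Q=\operatorname{rank}\hat P=\operatorname{rank}\hat Q\hat P=r. \tag{2.2}$$

Condition (2.2) is equivalent to a factorization

$$\hat Q=WQW^T,\qquad \hat P=U^TPU,\qquad UW=I_r, \tag{2.3}$$

with $Q,P$ symmetric and invertible. The factors are unique up to the change of basis $(W,U,Q,P)\mapsto(WT,T^{-1}U,T^{-1}QT^{-T},T^TPT)$. The associated *model* is $(F,G,K)=(UAW,UB,CW)$.

**Definition 2.1.** A *proper solution* for $\theta\in\Theta$ is a pair $\xi=(\hat Q,\hat P)$ of complex symmetric matrices satisfying (2.1)–(2.2) for which $F$ is nonresonant. It is *isolated* if it is isolated among the complex proper solutions for $\theta$.

The next lemma relates proper solutions to the conditions of (Wilson, 1970).

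**Lemma 2.2.** The substitution $X=WQ$, $Y=U^TP$ identifies the factored proper solutions with the solutions of

$$AX+XF^T+BG^T=0,\qquad A^TY+YF+C^TK=0, \tag{2.4}$$

$$FQ+QF^T+GG^T=0,\qquad F^TP+PF+K^TK=0, \tag{2.5}$$

$$Y^TX=PQ,\qquad Y^TB=PG,\qquad CX=KQ \tag{2.6}$$

in which $F$ is nonresonant and $Q,P$ are symmetric and invertible.

*Proof.* Given (2.3), equations (2.1) are equivalent to (2.4). Multiplication by $U$ and $W^T$ gives (2.5), and (2.6) restates the definitions. Conversely, put $W=XQ^{-1}$ and $U=P^{-1}Y^T$. Then (2.6) gives $UW=I$, $UB=G$, and $CW=K$. Multiplying the first equation of (2.4) by $U$ and comparing with (2.5) gives $UAW=F$. Q. E. D.

Suppose that $F$ is nonresonant and that $A$ and $-F$ have no common eigenvalue. Then (2.4)–(2.5) determine $X,Y,Q,P$. The expression $J-\|H\|^2=\operatorname{tr}(KQK^T-2CXK^T)$ extends rationally to complex models, and (2.6) says exactly that its gradient vanishes ((Wilson, 1970), (Van Dooren *et al.*, 2008)). In particular, for any real stable $\theta$, each stationary point in $\mathcal S$ gives the proper solution

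$$\xi=(XQ^{-1}X^T,\;YP^{-1}Y^T). \tag{2.7}$$

If $F$ has distinct eigenvalues $-\sigma_j$, stationarity can be tested in the form $\hat H=\sum_jc_jb_j^T/(s+\sigma_j)$, for which

$$J-\|H\|^2=\sum_{j,k}\frac{(b_j^Tb_k)(c_j^Tc_k)}{\sigma_j+\sigma_k}-2\sum_jc_j^TH(\sigma_j)b_j. \tag{2.8}$$

The derivatives of (2.8) with respect to $c_j$, $b_j$, and $\sigma_j$ are

$$-2E(\sigma_j)b_j,\qquad -2E(\sigma_j)^Tc_j,\qquad -2c_j^TE'(\sigma_j)b_j. \tag{2.9}$$

The following facts are classical (Baratchart, 1986). A proof is included for the form needed here.

**Lemma 2.3.** The space $\mathcal M$ is locally compact, and its members locally have realizations that depend continuously on them. The set of global minimizers of $J$ in $\mathcal M$ is nonempty and compact.

*Proof.* Let $\mathcal R$ be the set of real stable strictly proper functions of degree at most $r$. The isometry
$$\hat H\mapsto\frac{\sqrt2}{z+1}\,\hat H\Big(\frac{z-1}{z+1}\Big)$$
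preserves degree. It identifies $\mathcal R$ with the square summable matrix sequences whose block Hankel matrix has rank at most $r$. This is a condition on minors, so $\mathcal R$ is weakly closed.

Near a point of $\mathcal M$ a fixed $r\times r$ minor is nonzero, and the standard Hankel realization is a rational function of finitely many terms of the sequence. A small neighborhood therefore lies in the image of a compact ball in $\mathcal S$. This proves the first assertion.

Every minimizing sequence in $\mathcal R$ has a subsequence converging weakly to a minimizer. The error norms converge, so the convergence is strong. Hence the minimizers in $\mathcal R$ form a nonempty compact set. If one had degree less than $r$, the variations $\epsilon cb^T/(s+\sigma)$ would give $c^TE(\sigma)b=0$ for all $b,c$ and $\sigma>0$. Then $E=0$, which is impossible because $H$ has degree $n$. Q. E. D.

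## 3. PROBABILITY-ONE HOMOTOPIES FOR POLYNOMIAL SYSTEMS

Three standard results will be used.

**Theorem 3.1** ((Mumford, 1976, Chapter 3), (Sommese and Wampler, 2005, Appendix A)). Let $\mathcal X$ be a smooth irreducible complex variety of dimension $k$, and let $\pi:\mathcal X\to\mathbf C^k$ be a morphism with Zariski dense image. Let $\mathcal Z\subset\mathcal X$ be constructible and not dense. Then there is a nonzero polynomial $\Delta$ such that, over $\{\Delta\ne0\}$, $\pi$ is a finite unramified covering whose fibers miss $\mathcal Z$. Moreover, $\pi$ is open at every point of $\mathcal X$ that is isolated in its fiber.

**Theorem 3.2** ((Morgan and Sommese, 1987), (Sommese and Wampler, 2005, Section 8.4)). Let $f$ be a square polynomial system whose variables form groups of sizes $k_1,k_2,k_3$, and let $f_i$ have degree at most $d_{ij}$ in group $j$. Let $g_i$ be the product, over $j$, of $d_{ij}$ affine functions of group $j$. Let $\beta$ be the coefficient of $s^{k_1}u^{k_2}$ in $\prod_i(d_{i1}s+d_{i2}u+d_{i3})$.

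For almost all complex choices of the affine functions, $g=0$ has exactly $\beta$ solutions, each obtained from a linear system. The zero curves of $(1-\lambda)g+\lambda f$ starting at these solutions are nonsingular for $0\le\lambda<1$, and every isolated zero of $f$ is the limit of one of them.

**Theorem 3.3** (Fulton, 1998, Chapters 12 and 14). Let $\mathcal E$ be a globally generated vector bundle of rank $r$ on $\mathbf P^r$. The number of isolated zeros of any section, counted with multiplicity, is at most the Chern number $c_r(\mathcal E)$.

## 4. TRANSVERSALITY OF THE OPTIMAL PROJECTION MAP

### 4.1. *A normalized square system*

Fix a real $r\times n$ matrix $L$ of rank $r$. For $x=(W,U,Q,P)$, with all entries of $Q$ and $P$ independent, define

$$\Phi_L(x;\theta)=\begin{pmatrix}UAWQW^T+QW^TA^T+UBB^T\\ A^TU^TP+U^TPUAW+C^TCW\\ UW-I\\ LW-I\end{pmatrix}. \tag{4.1}$$

There are $2nr+2r^2$ equations and as many unknowns. A zero is called *proper* if $Q,P$ are invertible and $F=UAW$ is nonresonant. Let $\mathcal I$ be the set of pairs $(\theta,\xi)$ in which $\xi$ is a proper solution for $\theta\in\Theta$.

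**Theorem 4.1.** The set $\mathcal I$ is a smooth irreducible variety of dimension $\dim\Theta$. Formula (2.3) is an isomorphism from the proper zeros $(x,\theta)$ of $\Phi_L$ onto the part of $\mathcal I$ where $\det(L\hat QL^T)\ne0$. At these zeros $D_{(x,\theta)}\Phi_L$ has full row rank.

*Proof.* Multiply the first equation on the right by $U^T$ and the second on the left by $W^T$. The result is (2.5), whose solutions are unique by nonresonance and hence symmetric. The first two equations are then (2.1). The inverse of (2.3) is

$$Q=L\hat QL^T,\quad W=\hat QL^TQ^{-1},\quad P=W^T\hat PW,\quad U=P^{-1}W^T\hat P. \tag{4.2}$$

After a change of state basis, $L=(I\;\;0)$. The last two equations have independent derivatives. They say that $W$ is the first block column of

$$T=\begin{pmatrix}I&0\\W_2&I\end{pmatrix}\begin{pmatrix}I&-U_2\\0&I\end{pmatrix}$$

and $U$ is the first block row of $T^{-1}$, where $W_2,U_2$ are free. In place of $\theta$, use the coordinates

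$$T^{-1}AT=\begin{pmatrix}F&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad T^{-1}B=\begin{pmatrix}G\\B_2\end{pmatrix},\quad CT=(K\;\;C_2).$$

Up to invertible factors, the first two equations become (2.5) together with

$$QA_{21}^T+GB_2^T=0,\qquad A_{12}^TP+C_2^TK=0.$$

The derivative of these four equations with respect to $(Q,P,A_{21},A_{12})$ is block triangular and invertible. This proves the rank assertion.

The same equations determine $Q,P,A_{21},A_{12}$ rationally from $W_2,U_2,F,A_{22},G,B_2,K,C_2$, which have $\dim\Theta$ entries in all. Properness is a Zariski open condition on these entries, and it holds when $(F,G,K)\in\mathcal S$. Thus each $L$ gives a chart of $\mathcal I$ isomorphic to a nonempty Zariski open subset of $\mathbf C^{\dim\Theta}$. These charts cover $\mathcal I$. Any two meet, because $W$ can be chosen with both $LW$ and $L'W$ invertible. Hence $\mathcal I$ is smooth and irreducible. Q. E. D.

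**Remark 4.1.1.** The system (4.1)–(4.3) of (Wang *et al.*) consists of the first three equations above with $Q=P=\Sigma$. It is invariant under $(W,U,\Sigma)\mapsto(WO,O^TU,O^T\Sigma O)$ for orthogonal $O$. Since $W$ has rank $r$, none of its finite solutions is isolated when $r\ge2$. Separating $Q$ from $P$ and adding $LW=I$ removes this symmetry.

### 4.2. *Solutions for generic data*

**Theorem 4.2.** There are an integer $N=N(n,m,l,r)\ge1$ and a nonzero polynomial $\Delta$ on $\Theta$ such that, whenever $\Delta(\theta)\ne0$:

(1) there are exactly $N$ proper solutions, and $D_x\Phi_L$ is invertible at every proper zero of $\Phi_L(\cdot\,;\theta)$;

(2) at each proper solution, zero and the squares of the eigenvalues of $F$ and $A$ are $n+r+1$ distinct numbers;

(3) in a basis where $F$ is diagonal, neither $Q$ nor $Q^{-1}$ has a zero diagonal entry.

No $\theta\in\Theta$ has more than $N$ isolated proper solutions.

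*Proof.* Let $\pi:\mathcal I\to\Theta$ be the projection. By Lemma 2.3 and (2.7), its image contains all real stable minimal systems, so it is Zariski dense.

Conditions (2) and (3) define a constructible subset of $\mathcal I$ that is open in the Euclidean topology. To see that it is nonempty, take monic polynomials $q,\chi$ of degrees $r,n$ having $n+r$ distinct negative roots. Solve
$$q\,h-\hat h\,\chi=q(-s)^2,\qquad \deg h<n,\quad\deg\hat h<r.$$
Then $\hat h/q$ has degree $r$, and $h/\chi-\hat h/q$ has double zeros at the roots of $q(-s)$. By (2.9), $\hat h/q$ is stationary for $h/\chi$. Padding with zero inputs and outputs gives a point of $\mathcal I$ satisfying (2). It satisfies (3) because $Q$ is positive definite.

Apply Theorem 3.1, with $\mathcal Z$ the set where (2) or (3) fails, and let $N$ be the number of sheets. By Theorem 4.1, $\ker D_x\Phi_L$ is the kernel of the derivative of $\pi$, which is zero where $\pi$ is unramified. Finally, openness at isolated points of a fiber shows that nearby generic fibers have at least as many points. Q. E. D.

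## 5. BOUNDED ZERO CURVES AND CONVERGENCE TO THE GLOBAL OPTIMUM

### 5.1. *The homotopy to the given system*

Choose a *real* triple $\theta_0$ with $\Delta(\theta_0)\ne0$. Almost every real triple qualifies, independently of $\theta$. For real $\gamma$, define

$$\theta(t)=\theta+t(\theta_0-\theta),\qquad t(\lambda)=(1-\lambda)(1+i\gamma\lambda),$$

$$\rho(\lambda,x)=\Phi_L\big(x;\theta(t(\lambda))\big). \tag{5.1}$$

An *endpoint* is a limit of a zero curve as $\lambda\to1$ that is a proper zero of $\rho(1,\cdot)$.

**Theorem 5.1.** Let $\theta$ be any real, asymptotically stable, minimal system of order $n>r$. For almost all real $L$, and then for all but finitely many real $\gamma$, the following hold.

(1) The proper zeros of $\rho$ with $0\le\lambda<1$ form exactly $N$ disjoint analytic curves parametrized by $\lambda$. Along them $D_x\rho$ is invertible.

(2) Every isolated proper solution for $\theta$ is given by an endpoint of one of these curves.

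(3) Every strict local minimizer of $J$ in $\mathcal M$ is the model of an endpoint. Every connected component of the nonempty set of global minimizers contains the model of an endpoint.

(4) Every curve that has an endpoint is bounded and has finite arc length.

*Proof.* The polynomial $\Delta(\theta(t))$ is nonzero at $t=1$, so its zero set $\mathcal B$ is finite. The proper solutions for $\theta(t)$, $t\notin\mathcal B$, form an algebraic curve $\mathcal C$ that covers $\mathbf C\setminus\mathcal B$ with $N$ sheets.

Over a small punctured disk about $t=0$, each connected component of the covering has the form

$$t=w^e,\qquad \xi=\psi(w), \tag{5.2}$$

with $\psi$ holomorphic for small $w\ne0$. Since $\psi$ is algebraic, it has at worst a pole at $0$. Let $\Lambda$ be the set of finite values $\psi(0)$ that are proper solutions for $\theta$. It has at most $N$ elements and does not depend on $L$ or $\gamma$.

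Choose $L$ so that $\det(L\hat QL^T)\ne0$ on $\Lambda$ and at the $N$ proper solutions for $\theta_0$. This excludes a null set. Every component of $\mathcal C$ meets the fiber over $t=1$, so this determinant has finitely many zeros on $\mathcal C$. Add their values of $t$ to $\mathcal B$.

The open arcs $\{t(\lambda):0<\lambda<1\}$ are disjoint for different $\gamma$, so all but finitely many avoid $\mathcal B$. Path lifting and Theorems 4.1 and 4.2 now prove (1).

For $\lambda$ near $1$, each zero curve stays in one component (5.2). Each component carries a curve, because the curves exhaust the fiber. Hence the endpoints correspond exactly to the points of $\Lambda$. At an endpoint, (4.2) makes $x$ holomorphic in $w$, and $w$ is $(1-\lambda)^{1/e}$ times an analytic function of $\lambda$. This proves (4).

The remaining assertions follow from one observation:

$(*)$ If $0\ne t_k\to0$, and proper solutions $\xi_k$ for $\theta(t_k)$ converge to a proper solution $\xi$ for $\theta$, then $\xi\in\Lambda$.

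Indeed, infinitely many $\xi_k$ lie on a single component (5.2). There $\psi$ cannot have a pole, and $\psi(0)=\xi$.

If $\xi$ is isolated, the openness assertion of Theorem 3.1 supplies such a sequence. This proves (2).

For (3), let $\mathcal K\subset\mathcal M$ be nonempty and have a compact neighborhood $\mathcal N$ on which $J$ attains its minimum exactly on $\mathcal K$. Take real $t_k\downarrow0$. For large $k$ the system $\theta(t_k)$ is real and stable, and its transfer function $H_k$ tends to $H$ in $H^2$. Let $\hat H_k$ minimize $\|H_k-\cdot\|$ over $\mathcal N$.

A subsequence converges to some $\hat H\in\mathcal K$. Its terms are eventually interior to $\mathcal N$, so they are local minimizers and give proper solutions $\xi_k$ by (2.7). Lemma 2.3 provides convergent realizations. Hence $\xi_k$ converges to the proper solution given by $\hat H$. By $(*)$, $\mathcal K$ contains the model of an endpoint.

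By Lemma 2.3, this applies to a strict local minimizer, and to any nonempty relatively open and closed subset of the set of global minimizers. The latter set therefore cannot be partitioned into more than $N$ such subsets. A partition with the largest possible number of parts consists of its connected components. Q. E. D.

**Remark 5.1.1.** By (2.5), every real endpoint with stable $F$ has its model in $\mathcal S$. The one of least cost is therefore a global minimizer. Curves without endpoints may diverge or lose properness as $\lambda\to1$, but not earlier.

### 5.2. *The homotopy for the starting points*

It remains to find the $N$ proper solutions for $\theta_0$. This is done once for each choice of $n,m,l,r$. In this subsection $(A,B,C)$ denotes $\theta_0$.

Use three groups of unknowns:

- the $r$ entries of $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$;
- the $r^2$ free entries of two symmetric $r\times r$ matrices $S,P$, where $S$ has unit diagonal;
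- the entries of $G$, $X$, a full $r\times r$ matrix $Q$, and vectors $y_{jk}\in\mathbf C^n$, $1\le j,k\le r$.

Put $F=-\Sigma$ and $K=CXS$, and let $Y$ have columns $\sum_kS_{kj}y_{jk}$. Let $f=0$ be the following square system, in which $e_k$ is the $k$th unit vector.

| | Equations | Number | Degrees in the groups |
|---|---|---|---|
| (a) | $X\Sigma-AX=BG^T$ | $nr$ | $(1,0,1)$ |
| (b) | $(\sigma_jI-A^T)y_{jk}=C^TCXe_k$ | $nr^2$ | $(1,0,1)$ |
| (c) | $Y^TB=PG$ | $mr$ | $(0,1,1)$ |
| (d) | $SQ=I$ | $r^2$ | $(0,1,1)$ |
| (e) | $(\Sigma Q+Q\Sigma-GG^T)_{jk}=0,\ j\le k$ | $\binom{r+1}2$ | $(1,0,2)$ |
| (f) | $(\Sigma P+P\Sigma-K^TK)_{jk}=0,\ j<k$ | $\binom r2$ | $(1,2,2)$ |
| (g) | $(Y^TX-PQ)_{jj}=0$ | $r$ | $(0,1,2)$ |

The vectors $y_{jk}$ keep the second group out of the equations whose number grows with $n$.

**Theorem 5.2.** With probability one, the homotopy of Theorem 3.2 for $f$ yields all $N$ proper solutions for $\theta_0$. Its number $\beta$ of zero curves satisfies

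$$2^rr!\,N\le\beta\le[6(r+2)n]^r\Big(12+\frac{6m}r\Big)^{r^2}. \tag{5.3}$$

*Proof.* Call a zero of $f$ *regular* if $F$ is nonresonant, the $\sigma_j$ are distinct and are not eigenvalues of $A$, $P$ is invertible, and all $Q_{jj}\ne0$. These conditions are open.

At a regular zero, $Q=S^{-1}$ is symmetric. Equations (2.4), the first equation of (2.5), and the last two of (2.6) hold. Put
$$Z=Y^TX-PQ,\qquad R=F^TP+PF+K^TK.$$
Eliminating $Y^TAX$ between the equations (2.4) gives
$$Y^TXF^T-F^TY^TX+PGG^T-K^TKQ=0.$$
Substituting $GG^T=-FQ-QF^T$ turns this into

$$ZF^T-F^TZ=RQ. \tag{5.4}$$

The left side has zero diagonal, and $R$ is diagonal by (f). Thus $R_{jj}Q_{jj}=0$, so $R=0$. Then $Z$ commutes with $\Sigma$ and is diagonal, so $Z=0$ by (g). By Lemma 2.2, every regular zero gives a proper solution.

Conversely, by Theorem 4.2(2)–(3), each proper solution has exactly $2^rr!$ factorizations (2.3) with $F$ diagonal and $Q^{-1}$ of unit diagonal. Each determines the $y_{jk}$ through (b) and gives a regular zero. There are thus exactly $2^rr!N$ regular zeros. They are isolated, so Theorem 3.2 reaches them all.

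The number $\beta$ is the coefficient of $s^ru^{r^2}$ in
$$(1+s)^{nr(r+1)}(1+u)^{mr+r^2}(2+s)^{\binom{r+1}2}(2+s+2u)^{\binom r2}(2+u)^r.$$
Bound $2+s$, $2+s+2u$, and $2+u$ coefficientwise by $2(1+s)$, $2(1+s)(1+u)$, and $2(1+u)$. This gives
$$\beta\le2^{r^2+r}\binom{nr(r+1)+r^2}{r}\binom{mr+2r^2}{r^2}.$$
Now use $\binom ab\le(3a/b)^b$ and $r<n$. Q. E. D.

## 6. THE NUMBER OF ZERO CURVES

### 6.1. *Systems with many real stable stationary models*

Fix distinct $\sigma_1,\dots,\sigma_r>0$, put $\Gamma_{jk}=1/(\sigma_j+\sigma_k)$, and let $\circ$ denote the entrywise product. Given real $l\times m$ matrices $H_1,\dots,H_r$, define

$$J_0(z)=\operatorname{tr}[(\Gamma\circ b^Tb)\,c^Tc]-2\sum_jc_j^TH_jb_j,$$

where $z=(b,c)$ and the real matrices $b,c$ have columns $b_j,c_j$. This is (2.8) with fixed poles.

The function $J_0$ is invariant under the scalings $(b_j,c_j)\mapsto(\tau_jb_j,c_j/\tau_j)$. Call a critical point *nondegenerate* if all $b_j,c_j$ are nonzero and the kernel of the Hessian consists only of the scaling directions. Fixing one nonzero entry of each $b_j$ makes such a point nondegenerate in the usual sense, so it persists analytically under perturbation.

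**Lemma 6.1.** Let $k\ge1$ and $r^3k\le m$. There are $H_j$, zero outside their leading $r^3k\times r^3k$ blocks, for which $J_0$ has at least $k^{r^2}$ nondegenerate critical points inequivalent under scaling. For every $m\ge1$, there are $H_j$, zero outside their $(1,1)$ entries, for which it has at least one.

*Proof.* Put $Q=\Gamma\circ b^Tb$ and $P=\Gamma\circ c^Tc$. These are positive definite when all $b_j,c_j$ are nonzero. The gradient of $J_0$ is $2Mz$, where $M$ is the symmetric operator of the quadratic form

$$(\dot b,\dot c)\mapsto\operatorname{tr}(P\dot b^T\dot b)+\operatorname{tr}(Q\dot c^T\dot c)-2\sum_j\dot c_j^TH_j\dot b_j. \tag{6.1}$$

If the $H_j$ are block diagonal, then $z$ and $M$ split into blocks $z_i$ and $M_i$. A block with $z_i=0$ contributes the direct summand $2M_i$ to the Hessian. In particular, padding with zero inputs or outputs preserves nondegeneracy.

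For scalar data $H_j=\sum_k\Gamma_{jk}$, the function $J_0$ is a strictly convex quadratic in the products $b_jc_j$, minimized when they all equal $1$. This proves the last assertion. The first is proved in three steps.

*Step 1: a critical point with $r^2$ blocks.* Let $\mathbf 1$ be the vector of ones, $\Xi=I+\mathbf 1\mathbf 1^T$, and $P=Q=\Gamma\circ\Xi$. Let $\mathcal U$ be the space of pairs $(R,S)$ of real symmetric matrices for which $PR$ and $QS$ have the same diagonal. Its orthogonal complement is

$$\mathcal U^\perp=\{(-\delta P-P\delta,\ \delta Q+Q\delta):\delta\text{ diagonal}\}, \tag{6.2}$$

so $\dim\mathcal U=r^2$. Since $(\Xi,\Xi)\in\mathcal U$, there is a basis $(R_i,S_i)$ of $\mathcal U$ with sum $(\Xi,\Xi)$ whose members are arbitrarily close to $(\Xi,\Xi)/r^2$. Let $z_i=(R_i^{1/2},S_i^{1/2})$. Stacking the $z_i$ gives a point $z$ with the prescribed $P$ and $Q$.

The data of block $i$ will be chosen so that $\ker M_i=\mathbf Rz_i$. Write $z_i=(b,c)$. The condition $M_iz_i=0$ reads
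$$H_jb_j=cQe_j,\qquad H_j^Tc_j=bPe_j.$$
It has a solution $H_j^0$, because $(S_iQ)_{jj}=(R_iP)_{jj}$. Put $H_j=H_j^0+\omega Z_j$, where $Z_j$ has rank $r-1$, $Z_jb_j=0$, and $Z_j^Tc_j=0$.

The coefficient of $\omega$ in $M_i$ has kernel $\{\dot b_j=\alpha_jb_j,\ \dot c_j=\alpha'_jc_j\}$. The restriction of (6.1) to this kernel depends only on $(R_i,S_i)$. At $(\Xi,\Xi)$ it equals
$$\tfrac12(\alpha+\alpha')^T(\Omega-\Omega_0)(\alpha+\alpha')+\tfrac12(\alpha-\alpha')^T(\Omega+\Omega_0)(\alpha-\alpha'),$$
where $\Omega=P\circ\Xi$ and $\Omega_0=\operatorname{diag}(\Omega\mathbf 1)$. The entries of $\Omega$ are positive. Hence $\Omega+\Omega_0$ is positive definite, and the graph Laplacian $\Omega_0-\Omega$ has kernel $\mathbf R\mathbf 1$.

For a basis close enough to $(\Xi,\Xi)/r^2$, the restricted form therefore has kernel exactly $\mathbf Rz_i$. Taking a Schur complement modulo $z_i$ shows that $\ker M_i=\mathbf Rz_i$ for large $\omega$.

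*Step 2: nondegeneracy.* Let $\dot z$ be in the kernel of the Hessian at the stacked point $z=(b,c)$. With $\dot P,\dot Q$ the induced variations,
$$M\dot z+(b\dot P,c\dot Q)=0.$$
Pairing block $i$ with $z_i$ gives $\operatorname{tr}(\dot PR_i)+\operatorname{tr}(\dot QS_i)=0$. Thus $(\dot P,\dot Q)\in\mathcal U^\perp$. By (6.2), subtracting a scaling direction $(b\delta,-c\delta)$ makes $\dot P=\dot Q=0$. Then $\dot z_i=\tau_iz_i$ and $\sum_i\tau_i(R_i,S_i)=0$, so $\dot z=0$.

*Step 3: replication.* Take $k$ copies of each block and perturb their data slightly and independently. Each of the $k^{r^2}$ ways to select one copy of every block gives a nondegenerate critical point of the selected subsystem, with all $z_i\ne0$. Extend it by zero.

For an unselected copy, $\det M_i$ is a polynomial in the data of that copy, and it is nonzero at zero data. A generic small perturbation therefore makes all these determinants nonzero. The extended critical points are then nondegenerate. They are inequivalent because their supports differ. Q. E. D.

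**Theorem 6.2.** Suppose $m\le n$. There is a nonempty open set of real stable minimal systems of order $n$, each having at least

$$\Big(\frac n{12r}\Big)^r\Big(\frac m{4r^4}\Big)^{r^2} \tag{6.3}$$

isolated proper solutions with models in $\mathcal S$. Consequently $N$ and $\beta$ lie between two positive multiples of $n^rm^{r^2}$, with constants depending only on $r$.

*Proof.* If $n<6r$, then (6.3) is less than $1$, and any stable minimal system with $\Delta\ne0$ will do. Otherwise put $\nu=\lfloor n/(6r)\rfloor$ and $k=\lfloor m/(2r^4)\rfloor$. Lemma 6.1 gives data $H_j$ with $\max(1,k)^{r^2}$ nondegenerate critical points.

Interpolate $H^0(\sigma_j)=H_j$ by a matrix polynomial of degree less than $r$ divided by $(s+1)^r$. The McMillan degree of $H^0$ is at most $\max(r,r^4k)\le n/2$. Choose real vectors $u,v$ with $(u^Tc_j)(v^Tb_j)\ne0$ for every $j$ at all these critical points.

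These properties persist when each $\sigma_j$ moves in a small positive interval and $H_j=H^0(\sigma_j)$. Take the intervals disjoint, choose $\nu$ points in each, and call the chosen points $s_1,\dots,s_{r\nu}$. Define

$$H=H^0+\epsilon^{-1}\zeta\,uv^T,\qquad \zeta(s)=\frac{\prod_i(s-s_i)^2}{(s+1)^{2r\nu+1}}.$$

This function is stable and has degree at most $n/2+2r\nu+1\le n$.

Select one chosen point $\sigma_j^0$ in each interval, and substitute $\sigma_j=\sigma_j^0+\epsilon\eta_j$ in the equations obtained by differentiating (2.8). The quantities $\epsilon^{-1}\zeta(\sigma_j)$ and $\epsilon^{-1}\zeta'(\sigma_j)$ extend analytically to $\epsilon=0$, with values $0$ and $\zeta''(\sigma_j^0)\eta_j$. At $\epsilon=0$ the equations become

$$\nabla J_0(z)=0,\qquad g_j(z)-2\zeta''(\sigma_j^0)(u^Tc_j)(v^Tb_j)\eta_j=0,$$

where $g_j$ does not involve $\eta$. With the scaling fixed, each of the critical points above gives a solution whose Jacobian matrix is block triangular and invertible.

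For small $\epsilon>0$, the implicit function theorem gives $\nu^r\max(1,k)^{r^2}$ distinct nondegenerate stationary models. This number is at least (6.3). The models have distinct negative poles and nonzero residues, so they lie in $\mathcal S$. They persist for all systems near a stable $n$-state realization of $H$, and these include an open set of minimal systems.

Nondegeneracy also makes the models isolated among complex stationary models. By Lemma 2.2, the corresponding proper solutions are isolated. The last assertion follows from Theorems 4.2 and 5.2. Q. E. D.

**Remark 6.2.1.** Adding polynomial necessary conditions for global optimality cannot lower $N$. Choose one global minimizer for each system in a nonempty open set of real stable minimal systems. The resulting subset of $\mathcal I$ has Zariski dense image in $\Theta$, so by Theorem 4.1 it is Zariski dense in $\mathcal I$. Any polynomial equation in $(\theta,\hat Q,\hat P)$ satisfied by these minimizers is therefore satisfied by all proper solutions.

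### 6.2. *The exact number for one input*

Write $[z^r]$ for the coefficient of $z^r$. By (1.1), $\mu_\kappa(n,r)=[w^r](1-\kappa w)^{r-n}(1-w)^{-1}$. The substitutions $w=z/(1+z)$ and $w=z/(1+\kappa z)$ in Cauchy's formula give

$$\mu_\kappa(n,r)=[z^r]\frac{(1+z)^n}{(1-(\kappa-1)z)^{n-r}}=[z^r]\frac{(1+\kappa z)^n}{1+(\kappa-1)z}. \tag{6.4}$$

The second form yields

$$\sum_{k=0}^r\mu_2(n,k)\binom{n-k-1}{r-k}=[z^r](1+z)^{n-1}\sum_{k=0}^r\mu_2(n,k)\Big(\frac z{1+z}\Big)^k=\mu_3(n,r). \tag{6.5}$$

The scalar theory is needed in the following form. For data $h/\chi$, with $\chi$ monic of degree $n$ and $\deg h<n$, consider

$$q_kh-\hat h\chi=q_k(-s)^2g,\qquad\deg\hat h<k,\quad\deg g<n-k, \tag{6.6}$$

where $q_k$ is monic of degree $k<n$. With the data varying, the solutions form an irreducible variety of the same dimension as the data space. Generic data have exactly $\mu_2(n,k)$ solutions, all with $\hat h,q_k$ coprime (Lagauw *et al.*, 2026, Theorems 3.4 and 3.10, Corollary 3.5). The case $k=0$ is trivial.

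**Theorem 6.3.** If $m=1$ and $l\ge2$, then $N=\mu_3(n,r)$.

*Proof.* Consider $H=\sum_ih_i/(s+a_i)$ with distinct $a_i>0$ and nonzero real vectors $h_i$. The Gramian $\Pi_{ik}=h_i^Th_k/(a_i+a_k)$ is positive definite. Call a list of complex numbers $\sigma_j$ *admissible* if $0$, the $\sigma_j^2$, and the $a_i^2$ are all distinct.

For admissible $\sigma\in\mathbf C^r$, put $q(s)=\prod_j(s+\sigma_j)$ and $v_i=q(-a_i)/q(a_i)$. With $b_j=1$, the function (2.8) has a unique critical point in $c$. This is the interpolant $\hat H_\sigma$ of $H$ at the $\sigma_j$, and comparison of residues gives

$$H-\hat H_\sigma=\frac{q(-s)}{q(s)}\sum_i\frac{v_ih_i}{s+a_i}. \tag{6.7}$$

The first factor is all-pass for positive $\sigma_j$. Hence the cost is $\phi(\sigma)=v^T\Pi v$, and this identity extends rationally to admissible $\sigma$. Proper solutions with admissible poles correspond to the unordered admissible critical points of $\phi$ at which $P=\Gamma\circ c^Tc$ is invertible.

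*Upper bound.* One has $\partial v_i/\partial\sigma_j=2a_iv_i/(\sigma_j^2-a_i^2)$. By partial fractions, $(D_\sigma v)^T$ has rank $r$, and its kernel consists of the vectors

$$y_i=\omega_iq(a_i)^2g(a_i^2),\qquad \deg g<n-r,\qquad\omega_i^{-1}=a_i\prod_{k\ne i}(a_i^2-a_k^2).$$

Now let $q$ range over the projective space $\mathbf P^r$ of nonzero polynomials of degree at most $r$. The map
$$g\mapsto\operatorname{diag}(q(a_i))\,\Pi^{-1}y$$
is cubic in $q$, so it defines a bundle map $\mathcal O(-2)^{n-r}\to\mathcal O(1)^n$.

This map is injective at every $q$. Indeed, $y$ is supported on the indices with $q(a_i)\ne0$, of which there are at least $n-r$. The corresponding principal submatrix of $\Pi^{-1}$ is invertible. A zero image therefore forces $g(a_i^2)=0$ at all these indices, so $g=0$.

The quotient $\mathcal E$ is thus a globally generated bundle of rank $r$, with total Chern class $(1+z)^n(1-2z)^{r-n}$. By (6.4), $c_r(\mathcal E)=\mu_3(n,r)$.

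Near an admissible point, the $\sigma_j$ are coordinates on $\mathbf P^r$. The matrix $(D_\sigma v)^T\Pi\operatorname{diag}(q(a_i))^{-1}$ trivializes $\mathcal E$ there and carries the section $(q(-a_i))_i$ to $\frac12\nabla\phi$. By Theorem 3.3, for any $l\ge1$, the function $\phi$ has at most $\mu_3(n,r)$ unordered isolated admissible critical points, counted with multiplicity.

Realizations of the systems under consideration form an open set of real triples, so one of them has $\Delta\ne0$. By Theorem 4.2, its $N$ proper solutions give distinct isolated admissible critical points. Hence $N\le\mu_3(n,r)$.

*Lower bound.* Start with a generic scalar $H=h/\chi$ of the above form. In (6.6), any coprime $q_k,\chi$ and any $g$ determine $h,\hat h$. By irreducibility and the dimension statement, for generic data every solution has $\deg g=n-k-1$, and the roots of $q_k(-s)g(s)$ form an admissible list.

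For $0\le k\le r$, take a solution of (6.6). Let $\sigma$ consist of the $k$ roots of $q_k(-s)$, followed by any $r-k$ roots of $g$. Then $\hat H_\sigma=\hat h/q_k$. For each $j$, either $c_j=0$ or $E'(\sigma_j)=0$, so $\sigma$ is critical by (2.9).

Conversely, every admissible critical point arises uniquely in this way, up to order, with $k$ the number of nonzero residues. By (6.5) there are exactly $\mu_3(n,r)$ of them. The bound with multiplicities shows that all are nondegenerate.

Replace $H$ by $(H,\ \epsilon/(s+a_1),\ 0,\dots,0)^T$. Then $\Pi$ and each critical point change by $O(\epsilon^2)$. The first output residues with $j>k$ are $O(\epsilon^2)$. By (6.7), each second output residue is $\epsilon$ times a quantity with a nonzero limit. Therefore

$$P=\begin{pmatrix}P_0+O(\epsilon^2)&O(\epsilon^2)\\O(\epsilon^2)&\epsilon^2P_1+O(\epsilon^4)\end{pmatrix},$$

where $P_0,P_1$ are nonsingular Cauchy matrices scaled by invertible diagonal matrices. Thus $P$ is invertible for small $\epsilon\ne0$. This gives $\mu_3(n,r)$ isolated proper solutions, and Theorem 4.2 gives $N\ge\mu_3(n,r)$. Q. E. D.

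For example, with one input and several outputs, $N=3n-2$ for $r=1$ and $N=(3^n-1)/2$ for $r=n-1$.

## 7. CONCLUSIONS

A two-stage probability-one homotopy was given for multivariable $H^2$ model reduction. For every stable minimal system, one of its zero curves is bounded, has finite length, and ends at a globally optimal model of the prescribed order. For fixed $r$ the number of curves is $O(n^rm^{r^2})$, in place of the total degree count $4^{2nr+r^2}$. When $m\le n$, real stable stationary models can attain this order.

The results count zero curves and do not bound the cost of tracking them, which is done in complex arithmetic. The constants in the upper and lower bounds depend differently on $r$, and no exact formula for $N$ is obtained here when $m\ge2$.

## REFERENCES

Baratchart, L. (1986). Existence and generic properties of $L^2$ approximants for linear systems. *IMA J. Math. Control Inform.*, **3**, 89–101.

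Barvinok, A. I. (1993). Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, **10**, 1–13.

Fulton, W. (1998). *Intersection Theory*, 2nd ed. Springer, New York.

Grigoriev, D. and D. V. Pasechnik (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, **14**, 20–52.

Gugercin, S., A. C. Antoulas and C. Beattie (2008). $H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.*, **30**, 609–638.

Hanzon, B., J. M. Maciejowski and C. T. Chou (2007). Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations. arXiv:0706.1862.

Hauenstein, J. D. (2013). Numerically computing real points on algebraic sets. *Acta Appl. Math.*, **125**, 105–119.

Hyland, D. C. and D. S. Bernstein (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Contr.*, **AC-30**, 1201–1211.

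Lagauw, S., O. M. Agudelo and B. De Moor (2023). Globally optimal SISO $H_2$-norm model reduction using Walsh's theorem. *IEEE Control Syst. Lett.*, **7**, 1670–1675.

Lagauw, S., L. Kayser and B. De Moor (2026). Porteous meets Walsh: counting critical points for $H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

Morgan, A. P. and A. J. Sommese (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, **24**, 101–113.

Morgan, A. P. and A. J. Sommese (1989). Coefficient-parameter polynomial continuation. *Appl. Math. Comput.*, **29**, 123–160.

Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties.* Springer, Berlin.

Plestenjak, B. and C. Vermeersch (2026). Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.

Sommese, A. J. and C. W. Wampler (2005). *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science.* World Scientific, Singapore.

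Van Dooren, P., K. A. Gallivan and P.-A. Absil (2008). $H_2$-optimal model reduction of MIMO systems. *Appl. Math. Lett.*, **21**, 1267–1273.

Wang, Y., D. S. Bernstein and L. T. Watson. Convergence theory of probability-one homotopies for model order reduction. Manuscript.

Wilson, D. A. (1970). Optimum solution of model-reduction problem. *Proc. IEE*, **117**, 1161–1165.
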